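# A Short Proof of the Cost-Sensitive Error Bound for Recommendation with Implicit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender trained on implicit feedback sees only some of the positive entries of an $n\times m$ user-item matrix. Yang, Zhao, Gao and Liu bounded the generalization error of cost-sensitive learning in this scenario by $O(\alpha/\sqrt{mn})$, where $\alpha$ is the bias toward the positive class. Their argument rests on symmetrization, Rademacher contraction, Latała's theorem on random matrices, and the bounded differences inequality. In this paper, we give a proof that needs only the last of these tools. Flipping one observation shows at once that the largest gap between expected and empirical error is stable, and that the matrix attaining it moves monotonically. We obtain their bound uniformly over the hypothesis class, with the explicit constant $2.4$ and one term fewer. We also show by examples which qualifications the printed statement requires.

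## I. Introduction

Clicks, views and purchases reveal some of the items that a user likes, but none that the user dislikes. Cost-sensitive methods respond to this imbalance by charging more for errors on the observed entries. The main theorem of Yang et al. [1, Theorem 3] bounds the expected loss of such a method over matrices of bounded nuclear norm.

The proof has to overcome two difficulties. First, the loss is nonlinear in the predicted matrix, so the duality between the nuclear and spectral norms does not apply directly. Second, the spectral norm of a random matrix must be bounded without a logarithmic factor. For the first difficulty (*nonlinearity*), the existing proofs [1], [2] pass to a Rademacher average and strip off the loss by contraction. For the second (*spectral norm*), they invoke Latała's theorem [3].

In this work, we stay with the observation matrix throughout. Consider the prediction whose expected error most exceeds its empirical error. Each of its entries is an increasing function of the observation at the same position. It follows that the nonlinear part of the gap has nonpositive expectation and can be discarded. The remaining spectral norm is bounded by averaging over two Euclidean balls. No ghost sample, random signs, comparison theorem or covering net is needed.

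## II. Related Work

Our proof draws on two lines of research: (i) error bounds for matrix completion, and (ii) bounds on suprema of random processes.

### A. Matrix Completion

Shamir and Shalev-Shwartz [4] analyzed nuclear-norm matrix completion through Rademacher complexity and Latała's theorem. Hsieh, Natarajan and Dhillon [2, Theorem 3] adapted this analysis to positive-unlabeled data, and [1] follows their argument. These are the closest proofs, and we know of no simpler published one. A textbook net argument [5, Section 4.4] could replace Latała's theorem in them, but symmetrization and contraction would remain.

### B. Suprema of Random Processes

The contraction inequality is due to Ledoux and Talagrand [6, Theorem 4.12]. Its usual proofs compare two maximizers within an induction over symmetric signs. Khribch and Chérief-Abdellatif [7] avoid symmetrization by dominating each variable, in the convex order, by a symmetric one. Our Lemma 1 also compares two maximizers, but monotonicity makes both the symmetry and the induction unnecessary.

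Several ingredients are borrowed. Viewing a generalization gap as a sum of covariances goes back to Efron [8]. The monotonicity of a maximizer is the standard exchange argument of comparative statics [9]. Lemma 2 is a known estimate, and its proof specializes the PAC-Bayesian argument with uniform measures on balls in Zhivotovskiy [10, Proposition 2], which builds on work of Catoni. The coupling of the two sampling models is familiar from random graphs [11]. Our contribution is the short route to the theorem through Lemma 1.

## III. Problem Setting

We follow the notation of [1]. A rating matrix $M$ lies in
$$
\mathcal X=\{X\in[0,1]^{n\times m}:\ \|X\|_*\le\epsilon\},
$$
and $Y_{ij}=I_{(M_{ij}>q)}$ for a threshold $q$. Let $S$ be the number of 1's in $Y$. The observation $A$ is the 0-1 matrix of a random subset $\Omega$ of these positive entries. The sampling rate $\rho$ has two meanings in [1], and we treat both.

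- *Fixed-size sampling:* $\Omega$ is uniform among the subsets of size $\rho S$. This matches the definition $\rho=|\Omega|/S$ in the problem setting of [1].
- *Independent sampling:* each positive entry is kept independently with probability $\rho$. The appendix of [1] uses this model implicitly.

In either case $\mathbb EA=P:=\rho Y$. We write $Z=A-P$, and $\|Z\|_2$ for its spectral norm.

As in the proof in [1], the bias favors positives, so $\alpha\ge1$. The two losses $\ell^*$, $*\in\{I,II\}$, are
$$
\ell^*(x,0)=\tfrac12x^2,\qquad \ell^{I}(x,1)=\tfrac\alpha2(1-x)^2,\qquad \ell^{II}(x,1)=\tfrac12(\alpha-x)^2 .
$$
The empirical error is $\hat R(X)=\frac1{mn}\sum_{i,j}\ell^*(X_{ij},A_{ij})$. The expected error $R(X)$ is its mean over $A$, with $X$ held fixed. Theorem 3 of [1] asserts that, with probability at least $1-\delta$ and for a universal constant $C$,
$$
R(X)-\min_{\mathcal X}\hat R\ \le\ C\,\frac{\epsilon\alpha(\sqrt n+\sqrt m+\sqrt[4]S)}{mn}+\frac{\alpha\sqrt{\log(2/\delta)}}{\sqrt{mn}}. \tag{1}
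$$
Here $X$ must be read as the learned matrix, that is, a minimizer of $\hat R$ over $\mathcal X$. The inequality fails for arbitrary $X\in\mathcal X$ (Example 1 in the Appendix). Like the argument in [1], ours bounds $R-\hat R$ uniformly over $\mathcal X$.

## IV. Analysis

We proceed in two steps: 1) we reduce the gap $R-\hat R$ to the spectral norm of $Z$, and 2) we bound that norm.

Our one tool is the bounded differences inequality [12], whose short proof is recalled in the Appendix. Let $f$ be a function of independent 0-1 variables that changes by at most $c_k$ when the $k$-th variable is flipped, and let $v=\sum_kc_k^2$. Then, for $\lambda>0$ and $\delta\in(0,1)$,
$$
\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2v/8},\qquad
\Pr\Big(f>\mathbb Ef+\sqrt{\tfrac v2\log\tfrac1\delta}\Big)\le\delta. \tag{2}
$$

### A. Flipping One Observation

Let $g(x)=\ell^*(x,0)-\ell^*(x,1)$. For the two losses,
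$$
g^{I}(x)=\tfrac12x^2-\tfrac\alpha2(1-x)^2,\qquad g^{II}(x)=\alpha x-\tfrac12\alpha^2 .
$$
Their derivatives are $x+\alpha(1-x)$ and $\alpha$, so both satisfy $0<g'\le\alpha$ on $[0,1]$. Since $\ell^*(x,a)=\frac12x^2-a\,g(x)$, we have
$$
mn\,\max_{X\in\mathcal X}\big(R(X)-\hat R(X)\big)=\max_{X\in\mathcal X}\sum_{i,j}(A_{ij}-P_{ij})\,g(X_{ij})=:F_g(A). \tag{3}
$$
We regard $F_g$ as a function on all 0-1 matrices, with $P$ fixed.

**Lemma 1.** *Let $g$ be any function with $0<g'\le\alpha$ on $[0,1]$. Flipping one entry of $A$ changes $F_g(A)$ by at most $\max|g|$. Under independent sampling,*
$$
\mathbb EF_g(A)\le\alpha\epsilon\,\mathbb E\|Z\|_2 .
$$

*Proof.* For each $A$, choose a maximizer $X(A)$ in the definition of $F_g(A)$. One exists because $\mathcal X$ is compact. Fix a position $(i,j)$ and all other entries of $A$. Let $F^a$ and $X^a$ be the maximum and the chosen maximizer when $A_{ij}=a$.

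Raising $A_{ij}$ from $0$ to $1$ adds $g(X_{ij})$ to the objective. Evaluating each objective at the other's maximizer therefore gives
$$
g(X^0_{ij})\ \le\ F^1-F^0\ \le\ g(X^1_{ij}). \tag{4}
$$
This proves the first claim. Since $g$ is strictly increasing, it also shows that $X^0_{ij}\le X^1_{ij}$.

The function $r(x)=\alpha x-g(x)$ is nondecreasing, so averaging over $A_{ij}$ alone gives
$$
\mathbb E_{A_{ij}}\big[Z_{ij}\,r(X_{ij}(A))\big]=P_{ij}(1-P_{ij})\big(r(X^1_{ij})-r(X^0_{ij})\big)\ge0 .
$$
Average over the other entries and sum over $(i,j)$. The result is
$$
\mathbb EF_g(A)\le\alpha\,\mathbb E\langle Z,X(A)\rangle .
$$
Finally, $\langle Z,X\rangle\le\|Z\|_2\|X\|_*\le\epsilon\|Z\|_2$ for every $X\in\mathcal X$. ∎

### B. Averaging over Two Balls

**Lemma 2.** *Under independent sampling, $\mathbb E\|Z\|_2\le2.4\sqrt{n+m}$.*

*Proof.* Let $\mathbf x$ and $\mathbf y$ be uniform in the unit balls of $\mathbb R^n$ and $\mathbb R^m$, independent of each other and of $A$.

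First fix $Z$, and take unit vectors $\mathbf u,\mathbf v$ with $\mathbf u^\top Z\mathbf v=\|Z\|_2$. The balls of radius $1/2$ centered at $\mathbf u/2$ and $\mathbf v/2$ lie inside the unit balls. Hence $\mathbf x$ and $\mathbf y$ fall in them with probability $2^{-(n+m)}$. Given this event, they are independent with means $\mathbf u/2$ and $\mathbf v/2$, so $4\mathbf x^\top Z\mathbf y$ has mean $\|Z\|_2$. By Jensen's inequality, for $\lambda>0$,
$$
e^{\lambda\|Z\|_2}\le2^{n+m}\,\mathbb E_{\mathbf x,\mathbf y}\,e^{4\lambda\mathbf x^\top Z\mathbf y}.
$$

Next fix $\mathbf x$ and $\mathbf y$. Applying (2) with $c_{ij}=4|x_iy_j|$ gives $\mathbb E_A\,e^{4\lambda\mathbf x^\top Z\mathbf y}\le e^{2\lambda^2}$. Therefore
$$
\lambda\,\mathbb E\|Z\|_2\le\log\mathbb Ee^{\lambda\|Z\|_2}\le(n+m)\log2+2\lambda^2 .
$$
Choose $2\lambda^2=(n+m)\log2$, and note that $\sqrt{8\log2}<2.4$. ∎

### C. The Error Bound

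We can now state the result. It follows by inserting the two lemmas into (2), as carried out in the Appendix.

**Theorem 1.** *Let $\alpha\ge1$, $\epsilon>0$ and $\delta\in(0,1)$. Take either loss under fixed-size sampling, or $\ell^I$ under independent sampling. With probability at least $1-\delta$, every $X\in\mathcal X$ satisfies*
$$
R(X)-\hat R(X)\ \le\ \Delta:=\frac{2.4\,\epsilon\alpha\sqrt{n+m}}{mn}+\frac{\alpha}{mn}\sqrt{\frac S2\log\frac2\delta}. \tag{5}
$$
*In particular, (1) holds with $C=2.4$ for every minimizer of $\hat R$ over $\mathcal X$.*

*For $\ell^{II}$ under independent sampling, (5) holds with $\alpha^2/2$ in place of $\alpha$ in the second term.*

**Remark:** In the sampling model defined in [1], Theorem 1 gives (1) for both losses, with no restriction on $n,m,\epsilon,\rho$ or $\delta$. It also removes the term $\sqrt[4]S$ and multiplies the confidence term by $\sqrt{S/(2mn)}<1$. For $\ell^{II}$ under independent sampling, (1) is false and the quadratic dependence on $\alpha$ is necessary (Example 2).

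**Remark:** Because (5) is uniform, it covers any algorithm whose output lies in $\mathcal X$. If that output minimizes $\hat R$ to within $\eta$, its expected error is at most $\min_{\mathcal X}\hat R+\Delta+\eta$.

**Remark:** Theorems 4 and 5 of [1], on thresholded predictions, are derived there from (1) through Lemma 3 of that paper. These three statements fail as printed (Example 3), and we neither use nor claim them.

## V. Comparison Results

Table I lists what each proof uses at each stage.

**Table I. Ingredients of the proofs**

| Stage | Proofs in [1], [2] | This paper |
|---|---|---|
| Concentration | Bounded differences | Bounded differences |
| Passing to random signs | Symmetrization | Not needed |
| Removing the loss | Rademacher contraction | Sign of a covariance, from (4) |
| Spectral norm | Latała's theorem | Jensen's inequality and (2) |
| Constant $C$ | Unspecified | $2.4$ |

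Inequality (4) is the computation already needed to check the bounded differences condition. Lemma 1 uses it a second time, in place of both symmetrization and contraction. The only added step is a short coupling for fixed-size sampling, whose dependence the argument in [1] does not address.

## VI. Conclusion

We gave a self-contained proof of the cost-sensitive error bound of Yang et al., in a uniform and slightly sharper form. The effect of flipping one observation controls both the fluctuations of the generalization gap and its nonlinear part. What remains is a spectral norm, which one averaging step bounds.

## VII. Appendix

**Proof of Theorem 1**

*Step I: independent sampling.* Suppose that $0<g'\le\alpha$ and $|g|\le b$ on $[0,1]$. Only $S$ entries of $A$ are random. By Lemma 1, Lemma 2 and (2), with probability at least $1-\delta$,
$$
F_g(A)\le2.4\,\epsilon\alpha\sqrt{n+m}+b\sqrt{\tfrac S2\log\tfrac1\delta}. \tag{6}
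$$
We have $|g^I|\le\alpha/2$ and $|g^{II}|\le\alpha^2/2$. By (3), this proves both claims for independent sampling.

*Step II: fixed-size sampling.* Now $\sum_{i,j}Z_{ij}=0$, so adding a constant to $g$ leaves $F_g(A)$ unchanged. Put
$$
g_+=g-g(0)\in[0,\alpha],\qquad g_-=g-g(1)\in[-\alpha,0].
$$
Then $F_{g_+}$ is nondecreasing in every entry of its argument, and $F_{g_-}$ is nonincreasing.

Give the positive entries of $Y$ independent uniform labels in $[0,1]$. Let $A$ mark the $\rho S$ smallest labels, and let $B$ mark the labels below $\rho$. Then $A$ is a fixed-size sample, $B$ is an independent sample, and entrywise either $A\le B$ or $B\le A$. Since $F_g(A)=F_{g_+}(A)=F_{g_-}(A)$, in both cases
$$
F_g(A)\le\max\{F_{g_+}(B),\,F_{g_-}(B)\}.
$$
Apply (6) to each term on the right, with $b=\alpha$ and $\delta/2$ in place of $\delta$. This proves (5).

Finally, (1) follows because $\hat R(X)=\min_{\mathcal X}\hat R$ for a minimizer $X$, while $\sqrt{n+m}\le\sqrt n+\sqrt m$ and $S\le mn$. ∎

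**Proof of (2)**

This is the standard argument. Let the variables be $a_1,\dots,a_N$, and let $p=\mathbb Ea_N$. Write $f=\bar f+(a_N-p)d$, where $\bar f$ is the average of $f$ over $a_N$. Neither $\bar f$ nor $d$ depends on $a_N$, and $|d|\le c_N$.

The function $\psi(s)=\log\mathbb Ee^{s(a_N-p)}$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of a tilted 0-1 variable, hence at most $1/4$. So $\psi(s)\le s^2/8$, and
$$
\mathbb Ee^{\lambda f}\le e^{\lambda^2c_N^2/8}\,\mathbb Ee^{\lambda\bar f}.
$$
Since $\bar f$ has the same mean as $f$ and inherits the bounds $c_1,\dots,c_{N-1}$, induction gives the first inequality. For $v>0$, Markov's inequality with $\lambda=4t/v$ gives $\Pr(f-\mathbb Ef>t)\le e^{-2t^2/v}$, which is the second. For $v=0$, the function $f$ is constant. ∎

**Examples**

These examples concern the printed statements of [1] and play no part in the proof. We write $J_k$ for the $k\times k$ all-ones matrix.

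*Example 1: $X$ cannot be arbitrary in (1).* Take $m=n\ge2$, $\epsilon=2$, $M=(2/n)J_n$, $q=1/n$, $\rho=\alpha=1$ and $\delta=1/2$. Then $A=J_n$. At $X=0$, the left side of (1) is at least $R(0)-\hat R(M)=2/n-2/n^2$. The right side is $\sqrt{\log4}/n+O(n^{-3/2})$, which is smaller for large $n$.

*Example 2: $\ell^{II}$ under independent sampling.* Take $n=m=\epsilon=1$, $M=Y=1$, $\rho=1/2$ and $\delta=1/4$. With probability $1/2$ we have $A=0$, and then $\min_{\mathcal X}\hat R=0$. But $R(X)\ge(\alpha-1)^2/4$ for every $X\in\mathcal X$, whereas the right side of (1) is linear in $\alpha$.

*Example 3: thresholded predictions.* For a positive integer $t$, take $n=m=3t$, $Y=\mathrm{diag}(J_{2t},J_t)$, $M=Y/(3t)$, $q=1/(4t)$ and $\epsilon=\rho=\alpha=1$. The empirical minimizer is the Euclidean projection of $Y$ onto $\mathcal X$, which is $\hat X=\mathrm{diag}(J_{2t}/(2t),0)$. Indeed, for all $X\in\mathcal X$,
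$$
\langle Y-\hat X,X\rangle\le\|Y-\hat X\|_2=2t-1=\langle Y-\hat X,\hat X\rangle .
$$
Thresholding $\hat X$ at $q$ misses $t^2$ positives, while thresholding $M$ makes no error. The factor $\gamma$ of [1] is at most $q^{-2}=16t^2$. Thus Lemma 3 of [1] would give $t^2\le0$, and its Theorem 5 would give $t^2=O(t)$. Its Theorem 4, with $\mu_p=5/9$, would give $8/9\ge1-O(1/t)$.
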